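\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H^{N-1}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L^N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cb}{\mathcal C_p^{\mathrm{bulk}}}
\newcommand{\Cs}{\mathcal C^{\mathrm{surf}}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
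\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Homogenization of structured deformations]{Periodic and stochastic homogenization of structured deformations with cohesive interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The homogenized energy of a structured deformation $(g,G)\in BV\times L^p$, $p>1$, is computed for periodic and for stationary ergodic media. It consists of a bulk, a jump, and a Cantor term, each given by a cell formula. The initial densities are only measurable in space, and the interfacial one need not be homogeneous, subadditive, or unbounded. When it is periodic, homogeneous, and subadditive, the homogenized interfacial density is shown to solve a convex problem on one periodicity cell, which answers a question of Amar, Matias, Morandotti, and Zappale. The asymptotic formula on cubes of side $T$ approximates this value with an error of order $T^{-1/2}$. This order is proved to be optimal for vector-valued deformations, while it improves to $T^{-1}$ for scalar ones.
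\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A composite material that slips or cracks at a fine scale carries two microstructures: the arrangement of its constituents, and the interfaces created by the deformation. An effective model has to average over both. In real composites the material properties are discontinuous, the arrangement is rarely periodic, and the energy of a crack levels off when its opening is large.

The structured deformations of Del Piero and Owen \cite{DPO} keep track of the second microstructure. In the variational theory of Choksi and Fonseca \cite{CF}, a body $\Omega\subset\R^N$ is described by a macroscopic deformation $g\colon\Omega\to\R^d$ and by a matrix field $G$, the part of $\nabla g$ that is not due to fine slips and separations. For $p>1$, a sequence $\{u_n\}\subset SBV(\Omega;\R^d)$ is said to converge to $(g,G)$ if
\begin{equation}\label{conv}
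u_n\to g\quad\text{in }L^1(\Omega;\R^d),\qquad \nabla u_n\wto G\quad\text{in }L^p(\Omega;\R^{d\times N}).
\end{equation}
A medium with heterogeneities of size $\eps$ is modeled by the initial energy
\begin{equation}\label{Eeps}
E_\eps(u;U)\coloneqq\int_U W\Big(\frac x\eps,\nabla u\Big)\de x+\int_{U\cap S_u}\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH,
\end{equation}
and, given $\eps_n\to0$, the energy of $(g,G)$ is
\begin{equation}\label{Idef}
I_{\hom}(g,G)\coloneqq\inf\Big\{\liminf_{n\to\infty}E_{\eps_n}(u_n;\Omega):\{u_n\}\text{ satisfies \eqref{conv}}\Big\}.
\end{equation}

Amar, Matias, Morandotti, and Zappale \cite[Theorem~1.1]{AMMZ} represented $I_{\hom}$, for $g\in SBV$, through two asymptotic cell formulae. Their densities are periodic and continuous, and $\psi(x,\lambda,\nu)$ is positively $1$-homogeneous and subadditive in $\lambda$ and comparable to $|\lambda|$. For convex densities they reduced the bulk formula to the unit cell, and they left the corresponding question for the surface formula open. Barroso, Matias, and Zappale \cite{BMZ} later allowed for Carath\'eodory bulk densities, weaker conditions on $\psi$, and $p=1$. Their result is again for periodic media and $g\in SBV$, and it rests on an abstract theorem that expresses the densities through the limit functional itself.

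In this work we take $p>1$. We replace periodicity by stationarity and ergodicity, and we remove continuity in $x$, homogeneity, and subadditivity. The lower bound on $\psi$ becomes $c\min\{|\lambda|,1\}$, which admits cohesive laws, and $g$ is any $BV$ function. The slope of $\psi$ at the origin,
\[
\psi_0(x,\lambda,\nu)=\lim_{t\to0^+}t^{-1}\psi(x,t\lambda,\nu),
\]
then plays a role of its own. Let $Q\coloneqq(-\frac12,\frac12)^N$, let $Q_\nu$ be a rotated copy of $Q$ with two faces orthogonal to $\nu$, and let $s_{\lambda,\nu}\coloneqq\lambda\chi_{\{x\cdot\nu>0\}}$. For a box $U$ with centre $x_U$ we set
\begin{align*}
\Cb(A,B;U)&\coloneqq\Big\{v\in SBV_0(U):\nabla v\in L^p,\ \fint_U\nabla v\,\de x=B-A\Big\},\\
\Cs(\lambda,\nu;U)&\coloneqq\big\{u\in s_{\lambda,\nu}(\cdot-x_U)+SBV_0(U):\nabla u=0\text{ a.e.}\big\},
\end{align*}
where $SBV_0(U)$ denotes the functions with zero trace, and for $T>0$ we define
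\begin{align}
H_T(A,B)&\coloneqq\frac1{T^N}\inf_{v\in\Cb(A,B;TQ)}\bigg\{\int_{TQ}W(x,A+\nabla v)\,\de x\notag\\
&\hspace{45mm}+\int_{TQ\cap S_v}\psi_0(x,[v],\nu_v)\,\de\cH\bigg\},\label{HT}\\
h_T(\lambda,\nu)&\coloneqq\frac1{T^{N-1}}\inf_{u\in\Cs(\lambda,\nu;TQ_\nu)}\int_{TQ_\nu\cap S_u}\psi(x,[u],\nu_u)\,\de\cH.\label{hT}
\end{align}
We write $h^0_T$ for \eqref{hT} with $\psi_0$ in place of $\psi$. Our first result is the following.

\begin{theorem}\label{main}
Let Assumptions~\ref{ass} hold. Almost surely, the limits
\[
H_{\hom}\coloneqq\lim_{T\to\infty}H_T,\qquad h_{\hom}\coloneqq\lim_{T\to\infty}h_T,\qquad h^0_{\hom}\coloneqq\lim_{T\to\infty}h^0_T
\]
exist pointwise. They are deterministic, continuous, and independent of the choice of $Q_\nu$, and
\begin{equation}\label{slope}
h^0_{\hom}(\lambda,\nu)=\lim_{t\to0^+}t^{-1}h_{\hom}(t\lambda,\nu).
\end{equation}
Moreover, almost surely, for every bounded open set $\Omega$, every sequence $\eps_n\to0$, and every $(g,G)\in BV(\Omega;\R^d)\times L^p(\Omega;\R^{d\times N})$,
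\begin{equation}\label{rep}
\begin{split}
I_{\hom}(g,G)=\int_\Omega H_{\hom}(\nabla g,G)\,\de x&+\int_{\Omega\cap S_g}h_{\hom}([g],\nu_g)\,\de\cH\\
&+\int_\Omega h^0_{\hom}(a,\nu)\,\de|D^cg|,
\end{split}
\end{equation}
where $D^cg=a\otimes\nu\,|D^cg|$ with $|a|=|\nu|=1$, and there is a sequence satisfying \eqref{conv} along which $E_{\eps_n}(u_n;\Omega)\to I_{\hom}(g,G)$.
\end{theorem}

If $\psi\geq c|\lambda|$, every limit of a sequence with bounded energy lies in $BV\times L^p$, so \eqref{rep} is the whole $\Gamma$-limit. For bounded $\psi$ there may be deformations of finite energy outside $BV$; we do not treat these, nor the case $p=1$. Under the hypotheses of \cite{AMMZ}, $H_{\hom}$ is the bulk density found there (Remark~\ref{rem_per}). The surface density is written in \cite{AMMZ} as $\inf_{k\in\N}h_k$. For rotated cubes this infimum can be smaller than the limit (Remark~\ref{rem_inf}), and it is the limit that has to be used.

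Our second result answers the question on the unit cell. Let $Y\coloneqq[0,1)^N$, let $SBV_\per$ be the space of $\Z^N$-periodic functions in $SBV_{\mathrm{loc}}(\R^N;\R^d)$, and for $M\in\R^{d\times N}$ let
\begin{equation}\label{Psi}
\Psi(M)\coloneqq\inf\bigg\{\int_{Y\cap S_w}\psi(x,[w],\nu_w)\,\de\cH:w\in SBV_\per,\ \nabla w=-M\text{ a.e.}\bigg\}.
\end{equation}

\begin{theorem}\label{cell}
Let $\psi$ satisfy Assumptions~\ref{ass}, be $\Z^N$-periodic in $x$, and be positively $1$-homogeneous and subadditive in $\lambda$.
\begin{enumerate}
\item The function $\Psi$ is convex and $h_{\hom}(\lambda,\nu)=h_{\hom}^0(\lambda,\nu)=\Psi(\lambda\otimes\nu)$ for all $\lambda$ and $\nu$. If $\psi$ is continuous, then
\begin{equation}\label{dual}
\Psi(M)=\max_\sigma\int_Y\sigma:M\,\de x,
\end{equation}
where $\sigma$ ranges over the bounded periodic matrix fields with $\dive\sigma=0$ and $\lambda\cdot\sigma(x)\nu\leq\psi(x,\lambda,\nu)$ for a.e.~$x$ and all $\lambda,\nu$.
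\item For all $T\geq1$, $\lambda$, $\nu$, and $Q_\nu$,
\begin{equation}\label{rate}
-\frac{C|\lambda|}{T}\leq h_T(\lambda,\nu)-\Psi(\lambda\otimes\nu)\leq\frac{C|\lambda|}{\sqrt T},
\end{equation}
with $C$ depending only on $N$, $d$, and the constants in Assumptions~\ref{ass}. If $d=1$, the right-hand side can be replaced by $C|\lambda|/T$.
\item For all $N,d\geq2$ there are a continuous density $\psi$ as above, depending on $x$ only through $x_1$, and $c>0$ such that, with $Q_{e_N}=Q$,
\[
h_T(e_1,e_N)\geq h_{\hom}(e_1,e_N)+\frac c{\sqrt T}\qquad\text{for all large }T.
\]
\end{enumerate}
\end{theorem}

The hypotheses of Theorem~\ref{cell} hold throughout \cite{AMMZ}. In that setting one cell therefore suffices in every direction, rational or not, provided the boundary conditions are the periodic ones of \eqref{Psi}. With the Dirichlet conditions of \eqref{hT}, in general no finite number of cells does (Remark~\ref{rem_never}).

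Several earlier results are close to ours. Donati and Friedrich \cite{DF} relax cohesive energies for structured deformations in the larger space $GBV_\star$; their densities do not oscillate, and they obtain the Cantor term when there is no dependence on $x$. Without the field $G$, and for bulk densities of linear growth, stochastic homogenization with a Cantor term is due to Cagnetti, Dal Maso, Scardia, and Zeppieri \cite{CDSZ22} and, for cohesive laws, to Dal Maso and Donati \cite{DD}. Francfort and Giacomini \cite{FG} retain the elastic strain as a variable in the periodic homogenization of scalar two-phase Hencky plasticity, which is a convex problem. As for Theorem~\ref{cell}, cell formulae for convex integrals of linear growth go back to Bouchitt\'e \cite{Bo}, and when $\psi$ does not depend on $x$ part (i) reduces to results of \v Silhav\'y \cite{Si} (see also \cite{EKM}). For scalar perimeter energies the reduction to one cell was found by Chambolle and Thouroude \cite{CT}, and the order $T^{-1}$ reflects the plane-like minimizers of Caffarelli and de la Llave \cite{CL}. We include the scalar estimate for comparison with part (iii).

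In the proof of Theorem~\ref{main}, the lower bound uses the blow-up method of Fonseca and M\"uller \cite{FM}. For the upper bound we cover $\Omega$ with solutions of cell problems, an idea from the global method of \cite{BFM}. Jump and Cantor points are handled together, by comparing $g$ with a step function on the boundary of a flat box; such boxes are used at Cantor points in \cite{BFM}. The cell problems at these points involve only $\psi$, so the superlinear growth of $W$ causes no difficulty. The order $T^{-1/2}$ comes from spreading the interface over a layer of width $L$, at a cost $L^{-1}+L/T$. To show that it is optimal, we construct a density whose energy controls the residual of a first-order system that is diffusive at large scales.

Section~\ref{sec_prel} contains the tools on $BV$ functions. In Section~\ref{sec_ass} we state the hypotheses and construct the homogenized densities. The two theorems are proved in Sections~\ref{sec_main} and~\ref{sec_cell}, and the probabilistic lemmas are in Appendix~\ref{app}.

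\section{Preliminaries}\label{sec_prel}

\subsection{Notation}
The following conventions are used throughout.
\begin{itemize}
\item A \emph{box} is an open rectangular parallelepiped. For an orthogonal matrix $O$ we write $Q_O(x,r)\coloneqq x+rOQ$, and we omit $O$ if it is the identity.
\item $|U|=\cL(U)$ is the Lebesgue measure of $U$, and $\cH$ is the Hausdorff measure, which we leave out of integrals over the boundary of a box.
\item For $u\in BV$ we write $Du=\nabla u\,\cL+D^su$. The measure $D^su$ is the sum of the jump part $[u]\otimes\nu_u\,\cH$, carried by $S_u$, and of the Cantor part $D^cu$. Values on the boundary of a box are inner traces.
\item For $U$ bounded and open, $SBV_0(U)$ consists of the $v\in SBV(\R^N;\R^d)$ with $v=0$ a.e.~outside $U$ and $|Dv|(\partial U)=0$.
\item Unless otherwise stated, $C$ depends only on $N$, $d$, and the constants in Assumptions~\ref{ass}.
\end{itemize}

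\subsection{Function spaces}
We need the facts below. Items (i) and (iv) follow from \cite[Chapter~3]{AFP}, item (ii) is from \cite{ADM} (see also \cite[Section~5.5]{AFP}), item (iii) is Alberti's theorem \cite{A93}, and item (v) is \cite[Theorem~1.17 and Remark~2.12]{Gi}.

\begin{theorem}\label{facts}
Let $g\in BV(\Omega;\R^d)$. Given $x_0\in\Omega$ and a box $P$ centred at the origin, let $P_r\coloneqq x_0+rP$. The following hold as $r\to0$, with exceptional sets independent of $P$.
\begin{enumerate}
\item For $\cL$-a.e.~$x_0$, the function $\bar g(x)\coloneqq g(x_0)+\nabla g(x_0)(x-x_0)$ satisfies
\[
\frac1r\int_{P_r}|g-\bar g|\,\de x+|D(g-\bar g)|(P_r)+\int_{\partial P_r}|g-\bar g|=o(r^N).
\]
\item If $\mu$ is a finite Radon measure, then $\mu(P_r)/|Dg|(P_r)\to\frac{\de\mu}{\de|Dg|}(x_0)$ for $|Dg|$-a.e.~$x_0$. In particular, if $f\in L^1(\Omega)$, then $\int_{P_r}|f|\,\de x=o(|Dg|(P_r))$ for $|D^sg|$-a.e.~$x_0$.
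\item For $|D^sg|$-a.e.~$x_0$ there are unit vectors $a,\nu$ with $\frac{\de Dg}{\de|Dg|}(x_0)=a\otimes\nu$.
\item If $P$ has two faces of unit area orthogonal to this $\nu$, then $r^{1-N}|Dg|(P_r)$ tends to $|[g](x_0)|$ for $|Dg|$-a.e.~$x_0\in S_g$, and to $0$ for $|D^cg|$-a.e.~$x_0$.
\end{enumerate}
Furthermore:
\begin{enumerate}[resume]
\item For $U\subset\Omega$ open and $\eta>0$ there is $g^*\in W^{1,1}(U;\R^d)$ with $\|g^*-g\|_{L^1(U)}\leq\eta$ and $\|\nabla g^*\|_{L^1(U)}\leq|Dg|(U)+\eta$, having the same trace as $g$ on every Lipschitz portion of $\partial U$.
\end{enumerate}
\end{theorem}

The next lemma makes no distinction between jump and Cantor points.

\begin{lemma}[flat boxes]\label{flat}
Let $g\in BV(\Omega;\R^d)$. For $|D^sg|$-a.e.~$x_0$ the following holds. Let $a,\nu$ be as in Theorem~\ref{facts}(iii), let $O$ be orthogonal with $Oe_N=\nu$, let $0<\delta<1$, and set
\[
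P_r\coloneqq x_0+rO\big((-\tfrac12,\tfrac12)^{N-1}\times(-\tfrac\delta2,\tfrac\delta2)\big),\qquad t_r\coloneqq r^{1-N}|Dg|(P_r).
\]
There is a set $\mathcal R$, meeting every interval $(0,r_0)$ in positive measure, such that for each $r\in\mathcal R$ some step function $\bar g=g_0+s_{\lambda,\nu}(\cdot-x_0)$, with $g_0,\lambda\in\R^d$ depending on $r$, satisfies
\begin{equation}\label{step}
\int_{\partial P_r}|g-\bar g|\leq C\delta|Dg|(P_r),\qquad|\lambda-t_ra|\leq C\delta t_r.
\end{equation}
\end{lemma}

\begin{proof}
We may take $x_0=0$ and $O=I$. By Theorem~\ref{facts}(ii),
\begin{equation}\label{polar}
Dg(P_r)=(a\otimes\nu+o(1))|Dg|(P_r).
\end{equation}
Since $\de Dg/\de|Dg|$ has modulus one, expanding the square shows that the $|Dg|$-average of $|\de Dg/\de|Dg|-a\otimes\nu|^2$ on $P_r$ tends to zero. Hence the derivative $D'g$ in the first $N-1$ variables satisfies $|D'g|(P_r)=o(|Dg|(P_r))$. Since $r^{-N}|Dg|(P_r)\to\infty$, there is a sequence of radii $\rho\to0$ with
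\[
m\coloneqq|Dg|(P_{2\rho})\leq2^N|Dg|(P_\rho).
\]
Let $\gamma(x_N)$ be the mean of $g$ on the section of $P_{2\rho}$ at height $x_N$. The total variation of $\gamma$ is at most $(2\rho)^{1-N}m$. The coarea formula and the Poincar\'e inequality on the sections give
\[
\int_\rho^{2\rho}\!\int_{\partial P_r}|g-\gamma|\;\de r\leq\frac2\delta\int_{P_{2\rho}}|g-\gamma|\,\de x\leq\frac{C\rho}\delta|D'g|(P_{2\rho})=o(\rho m).
\]
For small $\rho$ we therefore have $\int_{\partial P_r}|g-\gamma|\leq\delta m$ for a set of $r\in(\rho,2\rho)$ of positive measure, and we may assume that $\gamma$ is continuous at $\pm\delta r/2$. Let $\bar g\coloneqq\gamma(\pm\delta r/2)$ for $\pm x_N>0$. Then $\bar g=\gamma$ on the top and the bottom of $P_r$. On the lateral faces, whose area is at most $C\delta r^{N-1}$, we have $|\bar g-\gamma|\leq(2\rho)^{1-N}m$. As $m\leq2^N|Dg|(P_r)$, the first inequality in \eqref{step} follows. The second follows from it and from \eqref{polar}, because $|Dg(P_r)-r^{N-1}\lambda\otimes\nu|\leq\int_{\partial P_r}|g-\bar g|$ by the Gauss--Green formula.
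\end{proof}

\subsection{Functions with a prescribed gradient}
In place of the approximation theorem of \cite{CF} we use a variant of Alberti's theorem \cite{A91} with zero boundary values.

\begin{lemma}\label{alb}
Let $U$ be bounded and open, $F\in L^1(U;\R^{d\times N})$, and $\eta>0$. There is $w\in SBV_0(U)$ with $\nabla w=F$ in $U$, $\|w\|_\infty\leq\eta$, and $|Dw|(\R^N)\leq C\|F\|_{L^1(U)}$.
\end{lemma}

\begin{proof}
By the density of step functions, $F=\sum_{j\geq1}F_j\chi_{U_j}$, with constant matrices $F_j$, possibly overlapping cubes $U_j\Subset U$, and $\sum_j|F_j||U_j|\leq2\|F\|_{L^1(U)}$. Divide $U_j$ into equal cubes. Let $w_j(x)\coloneqq F_j(x-y)$ on the one with centre $y$, and $w_j\coloneqq0$ outside $U_j$. Then $|Dw_j|(\R^N)\leq C|F_j||U_j|$, and $\|w_j\|_\infty\leq2^{-j}\eta$ if the subdivision is fine enough. The series $w\coloneqq\sum_jw_j$ converges in the $BV$ norm and has the required properties.
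\end{proof}

\section{Standing assumptions and construction of the homogenized densities}\label{sec_ass}

Let $(\Xi,\mathcal F,\mathbb P)$ be a complete probability space with an ergodic group $(\tau_z)_{z\in\Z^N}$ of measure-preserving maps. Periodic media correspond to a space $\Xi$ with one point. The variable $\omega\in\Xi$ is usually omitted.

\begin{ass}\label{ass}
The functions $W\colon\Xi\times\R^N\times\R^{d\times N}\to[0,\infty)$ and $\psi\colon\Xi\times\R^N\times\R^d\times\Sph\to[0,\infty)$ are measurable for the product of $\mathcal F$ and the Borel $\sigma$-algebra. There are $p>1$ and $c_0,C_0>0$ such that, for all values of the variables,
\begin{enumerate}
\item $W(\tau_z\omega,x,\cdot)=W(\omega,x+z,\cdot)$ and $\psi(\tau_z\omega,x,\cdot,\cdot)=\psi(\omega,x+z,\cdot,\cdot)$;
\item $c_0|\xi|^p-C_0\leq W(x,\xi)\leq C_0(1+|\xi|^p)$;
\item $|W(x,\xi)-W(x,\xi')|\leq C_0|\xi-\xi'|(1+|\xi|^{p-1}+|\xi'|^{p-1})$;
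\item $c_0\min\{|\lambda|,1\}\leq\psi(x,\lambda,\nu)\leq C_0|\lambda|$;
\item $|\psi(x,\lambda,\nu)-\psi(x,\lambda',\nu)|\leq C_0|\lambda-\lambda'|$ and $\psi(x,-\lambda,-\nu)=\psi(x,\lambda,\nu)$;
\item $|\psi(x,\lambda,\nu)-\psi_0(x,\lambda,\nu)|\leq\vartheta(|\lambda|)|\lambda|$, where $\psi_0$ is positively $1$-homogeneous in $\lambda$, and $\vartheta$ is a deterministic nondecreasing function with $\vartheta(0^+)=0$.
\end{enumerate}
\end{ass}

We denote by $\cS_\eps(u;U)$ the surface integral in \eqref{Eeps}, and we set $\cS\coloneqq\cS_1$. The symbols $E^0_\eps$, $\cS^0_\eps$, and $\cS^0$ refer to $\psi_0$.

\begin{remark}
Three consequences of the assumptions will be used.
\begin{enumerate}
\item The density $\psi_0$ also satisfies Assumptions~\ref{ass}, and $\psi_0\geq c_0|\lambda|$.
\item The normals to two jump sets agree up to sign $\cH$-a.e.~on their intersection. Hence
\begin{equation}\label{pert}
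\cS_\eps(u+v;U)\leq\cS_\eps(u;U)+C_0|D^sv|(U),
\end{equation}
and the same holds for $\cS^0_\eps$.
\item Subadditivity and the upper bound on $\psi$ imply Lipschitz continuity in $\lambda$, so the densities of \cite{AMMZ} are admissible, with $\psi_0=\psi$. So is the Dugdale law $b(\omega,x)\min\{|\lambda|,1\}$, for any stationary measurable $b$ with values in $[c_0,C_0]$.
\end{enumerate}
\end{remark}

We shall need cell problems on translated cubes and with bounded competitors. For $R\in(0,\infty]$, let $H^R_T(A,B;x)$ be \eqref{HT} on the cube $Q(x,T)$, with the constraint $\|v\|_\infty\leq R$. For $R\in[|\lambda|,\infty]$ and $O$ orthogonal, let $h^R_T(\lambda,O;x)$ be \eqref{hT} on $Q_O(x,T)$, with $\nu=Oe_N$ and the constraint $\|u\|_\infty\leq R$. We omit $R$ when it is infinite. The substitutions $v\mapsto\eps v(\cdot/\eps)$ and $u\mapsto u(\cdot/\eps)$ show that
\begin{equation}\label{scale}
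\begin{split}
r^NH_{r/\eps}(A,B;x_0/\eps)&=\inf_{v\in\Cb(A,B;Q(x_0,r))}E^0_\eps(Ax+v;Q(x_0,r)),\\
r^{N-1}h_{r/\eps}(\lambda,O;x_0/\eps)&=\inf_{u\in\Cs(\lambda,\nu;Q_O(x_0,r))}\cS_\eps(u;Q_O(x_0,r)).
\end{split}
\end{equation}
For finite $R$ the constraints become $\|v\|_\infty\leq\eps R$ and $\|u\|_\infty\leq R$.

\begin{lemma}[comparison of cell problems]\label{comp}
Let $C'$ denote constants that may also depend on an upper bound for $|A|,|A'|,|B|,|B'|$. Then
\begin{gather}
H^R_T(A,B;x)\leq C(1+|A|+|B|^p),\qquad h^R_T(\lambda,O;x)\leq C_0|\lambda|,\label{bd}\\
\begin{aligned}
H^{R+1}_T(A',B';x)&\leq H^R_T(A,B;x)+C'(|A-A'|+|B-B'|),\\
h^{R+|\lambda-\lambda'|}_T(\lambda',O;x)&\leq h^R_T(\lambda,O;x)+C_0|\lambda-\lambda'|.
\end{aligned}\label{lip}
\end{gather}
If $0<\delta<1$ and $|x-x'|/T+|O-O'|\leq\delta/(4N)$, then
\begin{equation}\label{move}
\begin{split}
H^R_{(1+\delta)T}(A,B;x')&\leq H^R_T(A,B;x)+C'\delta,\\
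h^R_{(1+\delta)T}(\lambda,O';x')&\leq h^R_T(\lambda,O;x)+C|\lambda|\delta.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{bd}, test with the function of Lemma~\ref{alb} for $F=B-A$, and with $s_{\lambda,\nu}(\cdot-x)$. By \eqref{bd} and coercivity, almost optimal bulk competitors satisfy $\fint|\nabla v|^p\leq C'$. Adding the function of Lemma~\ref{alb} for $F=(B'-A')-(B-A)$, and using Assumption (iii) and \eqref{pert}, we get the first line of \eqref{lip}. For the second, add $s_{\lambda'-\lambda,\nu}(\cdot-x)$.

Under the hypothesis of \eqref{move},
\[
Q_{O'}(x',(1-\delta)T)\subset U\coloneqq Q_O(x,T)\Subset U'\coloneqq Q_{O'}(x',(1+\delta)T).
\]
In the bulk problem, where $O=O'=I$, extend a competitor to $U'\setminus\overline U$ by Lemma~\ref{alb} with $F=B-A$. This costs at most $C'\delta T^N$. In the surface problem, extend a competitor outside $U$ by $s_{\lambda,\nu'}(\cdot-x')$, where $\nu'=O'e_N$. The new jumps have size $|\lambda|$. They lie on the midplane of $U'$ outside $U$, or on $\{y\in\partial U:|(y-x)\cdot\nu|\leq\delta T/4\}$. Both sets have area at most $C\delta T^{N-1}$.
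\end{proof}

The $(N-1)$-dimensional process in the next proof is the one used in \cite{ACR,CDSZ19}.

\begin{proposition}\label{limits}
There are continuous deterministic functions $H_{\hom}$ and $h_{\hom}$ such that, almost surely, for all $A,B,\lambda,O$ and all $x\in\R^N$,
\begin{equation}\label{lim}
\lim_{T\to\infty}H_T(A,B;Tx)=H_{\hom}(A,B),\qquad\lim_{T\to\infty}h_T(\lambda,O;Tx)=h_{\hom}(\lambda,Oe_N).
\end{equation}
On the same event, given $A,B,\lambda,O$ and $\eta>0$, there is $R<\infty$ such that, for all $x$,
\begin{equation}\label{limR}
\begin{split}
\limsup_{T\to\infty}H^R_T(A,B;Tx)&\leq H_{\hom}(A,B)+\eta,\\
\limsup_{T\to\infty}h^R_T(\lambda,O;Tx)&\leq h_{\hom}(\lambda,Oe_N)+\eta.
\end{split}
\end{equation}
The limits obey the bounds \eqref{bd}, the function $h_{\hom}(\cdot,\nu)$ is $C_0$-Lipschitz, and $h_{\hom}(-\lambda,-\nu)=h_{\hom}(\lambda,\nu)$.
\end{proposition}

\begin{proof}
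\emph{Step 1: rational data.} Let $A,B,\lambda,O$ have rational entries, and let $R\in\N\cup\{\infty\}$ with $R\geq|\lambda|$. For a box $J\subset\R^N$ with integer vertices and edges parallel to the axes, let $\cN(J)$ be the infimum in \eqref{HT} on $J$, not normalized and with $\|v\|_\infty\leq R$. This process is measurable by Lemma~\ref{meas}, stationary, and bounded by a multiple of $|J|$. It is subadditive, because the sum of competitors on the boxes of a partition of $J$ is a competitor on $J$.

For the surface problem choose $q\in\N$ such that $qO$ has integer entries. For a box $J\subset\R^{N-1}$ of the same kind, with longest side $\ell$, let $\hat J\coloneqq qO(J\times(-\ell/2,\ell/2))$. Let $\cN(J)$ now be the infimum of $\cS(u;\hat J)$ over the $u\in\Cs(\lambda,\nu;\hat J)$ with $\|u\|_\infty\leq R$. This process is measurable, stationary for the group $z'\mapsto\tau_{qO(z',0)}$, and bounded by a multiple of the area of $J$. If the boxes $J_i$ partition $J$, the $\hat J_i$ are disjoint subsets of $\hat J$ that cover its midplane up to an $\cH$-null set. Competitors $u_i$ on $\hat J_i$ thus give the competitor
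\begin{equation}\label{glue}
s_{\lambda,\nu}+\sum_i(u_i-s_{\lambda,\nu})
\end{equation}
on $\hat J$, with energy $\sum_i\cS(u_i;\hat J_i)$. So this process is subadditive too.

Let $X^R(x,T)$ be either $H^R_T(A,B;x)$, in which case we put $q=1$, or $h^R_T(\lambda,O;x)$. By Theorem~\ref{AK}, $X^R(0,2qk)$ converges almost surely as $k\to\infty$, and the limit has expectation
\begin{equation}\label{infE}
X^R_\infty\coloneqq\inf_{k\in\N}\mathbb E\,X^R(0,2qk).
\end{equation}
For the surface problem with $N=1$ the same is true because $X^R(0,T)$ is nonincreasing in $T$. By \eqref{move} and Lemma~\ref{centres}, almost surely $X^R(Tx,T)\to X^R_\infty$ for all $x$. We fix an event of probability one on which this holds for all the countably many data.

\emph{Step 2: removal of the bound.} Let $\pi\in C^1_c(\R^d;\R^d)$ be the identity on the unit ball, and let $\pi_j(y)\coloneqq j\pi(y/j)$. If $v$ is a competitor for $X^\infty(0,T)$ and $j\geq|\lambda|$, then $\pi_j(v)$ is bounded and has the same boundary values. By dominated convergence, $\nabla(\pi_j(v))\to\nabla v$ in $L^p$ and $|D^s(\pi_j(v)-v)|(\R^N)\to0$. In the bulk problem, Lemma~\ref{alb} restores the mean of the gradient at a vanishing cost. Hence $X^R(0,T)\downarrow X^\infty(0,T)$ as $R\to\infty$. Exchanging two infima in \eqref{infE}, we obtain $X^R_\infty\downarrow X^\infty_\infty$.

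\emph{Step 3: general data.} Rational orthogonal matrices are dense in the orthogonal group, since every orthogonal matrix is a product of reflections. By \eqref{lip} and \eqref{move}, the upper and lower limits of the quantities in \eqref{lim} differ from the limit for nearby rational data by at most a constant times the distance between the data. So the limits exist, are deterministic and independent of $x$, and are continuous in $(A,B)$ and in $(\lambda,O)$. The same inequalities and Step~2 give \eqref{limR}.

It remains to see that the surface limit $h(\lambda,O)$ depends on $O$ only through $\nu=Oe_N$. Let $O'e_N=\nu$. Up to a set of area $\eta$, cover the midplane of $Q_O(0,1)$ by finitely many disjoint cubes $Q_{O'}(x_i,r_i)\subset Q_O(0,1)$ with $x_i\cdot\nu=0$. Dilating by $T$, gluing as in \eqref{glue}, and letting $T\to\infty$, we get $h(\lambda,O)\leq h(\lambda,O')+C_0|\lambda|\eta$. Equality follows by letting $\eta\to0$ and exchanging $O$ and $O'$. The last assertions follow from Lemma~\ref{comp} and from $s_{-\lambda,-\nu}=s_{\lambda,\nu}-\lambda$.
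\end{proof}

Applied to $\psi_0$, the proposition defines $h^0_{\hom}$. To pass from $\psi$ to $\psi_0$ we remove the large values of a competitor.

\begin{lemma}[truncation]\label{trunc}
There is a function $\varrho$ with $\varrho(0^+)=0$ for which the following holds. Let $U$ be a box, let $v\in SBV_{\mathrm{loc}}(\R^N;\R^d)$ with $|Dv|(\partial U)=0$, and let $0<b<\frac12$. Then, for some $\ell\in(b^2,b)$, the function $\tilde v\coloneqq v\chi_{\{|v|\leq\ell\}}$ is in $SBV_{\mathrm{loc}}$ and satisfies $\nabla\tilde v=\chi_{\{|v|\leq\ell\}}\nabla v$, $|D\tilde v|(\partial U)=0$, and
\[
\cS^0_\eps(\tilde v;U)\leq\cS_\eps(v;U)+\varrho(b)\Big(\cS_\eps(v;U)+\int_U|\nabla v|\,\de x\Big).
\]
\end{lemma}

\begin{proof}
The function $f\coloneqq\min\{|v|,1\}$ satisfies $|Df|(U)\leq\int_U|\nabla v|\,\de x+c_0^{-1}\cS_\eps(v;U)$ and $|Df|(\partial U)=0$. By the coarea formula there is $\ell\in(b^2,b)$ such that $Z\coloneqq\{|v|>\ell\}$ has locally finite perimeter, $\cH(\partial U\cap\partial^*Z)=0$, and
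\[
\ell\,\cH(U\cap\partial^*Z)\leq|Df|(U)/\log(1/b).
\]
By \cite[Theorem~3.84]{AFP}, $D\tilde v$ is the restriction of $Dv$ to the points where $Z$ has density zero, plus a jump of size at most $\ell$ on $\partial^*Z$. Hence $\cS_\eps(\tilde v;U)\leq\cS_\eps(v;U)+C_0|Df|(U)/\log(1/b)$. All the jumps of $\tilde v$ have size at most $2b<1$, and for such jumps $\psi_0\leq(1+\vartheta(2b)/c_0)\psi$.
\end{proof}

\begin{proposition}\label{prop_slope}
Formula \eqref{slope} holds.
\end{proposition}

\begin{proof}
Since $h^0_{\hom}$ is positively $1$-homogeneous, we may take $|\lambda|=1$. Let $U=TQ_\nu$. If $u\in\Cs(\lambda,\nu;U)$ and $\|u\|_\infty\leq R$, then $\cS(tu;U)\leq t(1+\vartheta(2Rt)/c_0)\cS^0(u;U)$. By \eqref{limR} for $\psi_0$, this gives $\limsup_{t\to0}t^{-1}h_{\hom}(t\lambda,\nu)\leq h^0_{\hom}(\lambda,\nu)$.

Conversely, let $t<\frac14$ and $u\in\Cs(t\lambda,\nu;U)$, and apply Lemma~\ref{trunc} with $b=\sqrt t$. Since $\ell>t$, we have $\tilde u/t\in\Cs(\lambda,\nu;U)$. Therefore $t\,h^0_T(\lambda,\nu)\leq(1+\varrho(\sqrt t))h_T(t\lambda,\nu)$, and we let $T\to\infty$ and then $t\to0$.
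\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec_main}

The assertions about the densities were proved in Section~\ref{sec_ass}. We fix $\omega$ in the event where Proposition~\ref{limits} holds for both $\psi$ and $\psi_0$; the rest of the proof is deterministic. Fix $\Omega$, $\{\eps_n\}$, and $(g,G)$. Let $\cI$ be the finite measure on $\Omega$ defined by the right-hand side of \eqref{rep}, and let $\Lambda\coloneqq\cL+|Dg|$.

For the lower bounds, let $\{u_n\}$ satisfy \eqref{conv} with $\liminf_nE_{\eps_n}(u_n;\Omega)<\infty$. After passing to a subsequence, this lower limit is a limit, the measures $E_{\eps_n}(u_n;\cdot)$ converge weakly-$*$ in $\Omega$ to a measure $\mu$, the functions $|\nabla u_n|$ converge weakly in $L^p(\Omega)$ to some $f$, and $\sum_n\|u_n-g\|_{L^1(\Omega)}<\infty$. By the coarea formula, in any family of concentric homothetic boxes $P_r\Subset\Omega$, almost every $r$ satisfies
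\begin{equation}\label{good}
\mu(\partial P_r)=0\qquad\text{and}\qquad\lim_{n\to\infty}\int_{\partial P_r}|u_n-g|=0.
\end{equation}

For the upper bounds we work with the whole sequence $\{\eps_n\}$. Given $0<\delta<1$, we call a box $P\Subset\Omega$ \emph{$\delta$-admissible} if $\diam P<\delta$, $\Lambda(\partial P)=0$, and there are an affine or step function $\bar g$, a matrix $\bar G$, and functions $u^P_n\in\bar g+SBV_0(P)$ such that
\begin{gather}
\int_{\partial P}|g-\bar g|+\int_P|G-\bar G|\,\de x\leq C_*\delta\Lambda(P),\label{ad1}\\
\fint_P\nabla u_n^P\,\de x=\bar G,\qquad\limsup_{n\to\infty}\|u^P_n-\bar g\|_{L^1(P)}\leq\delta\Lambda(P),\label{ad2}\\
\limsup_{n\to\infty}E_{\eps_n}(u^P_n;P)\leq\cI(P)+C_*\delta\Lambda(P).\label{ad3}
\end{gather}
Here $C_*$ is a sufficiently large constant depending only on $N$, $d$, and $C_0$.

\subsection{The bulk energy density}
Let $x_0$ be a Lebesgue point of $G$ at which Theorem~\ref{facts}(i) holds. For the lower bound we also require $\mu$, and for the upper bound $\cI$, to be differentiable with respect to $\cL$ at $x_0$, the latter with derivative $H_{\hom}(\nabla g(x_0),G(x_0))$. These conditions hold $\cL$-a.e. Let $A\coloneqq\nabla g(x_0)$, $B\coloneqq G(x_0)$, $P\coloneqq Q(x_0,r)$, and let $\bar g$ be as in Theorem~\ref{facts}(i).

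\subsubsection*{The bulk energy density: lower bound}
We claim that
\begin{equation}\label{LBb}
\frac{\de\mu}{\de\cL}(x_0)\geq H_{\hom}(A,B).
\end{equation}
Let $r<\frac14$ satisfy \eqref{good}, and set $P'\coloneqq Q(x_0,r+r^2)$ and $v_n\coloneqq(u_n-\bar g)\chi_P\in SBV_0(P')$. As $r\to0$,
\[
\begin{split}
\limsup_{n\to\infty}E_{\eps_n}(\bar g+v_n;P')&\leq\mu(P)+C_0\int_{\partial P}|g-\bar g|+C_0(1+|A|^p)|P'\setminus P|\\
&=\mu(P)+o(r^N).
\end{split}
\]
In particular $\limsup_n\big(\int_{P'}|\nabla v_n|^p\,\de x+\cS_{\eps_n}(v_n;P')\big)=O(r^N)$. Apply Lemma~\ref{trunc} in $P'$ with $b=\sqrt r$. This produces $\tilde v_n\in SBV_0(P')$ by setting $v_n$ to zero on a set $Z_n\subset\{|v_n|>r\}$, and
\[
\limsup_{n\to\infty}|Z_n|\leq\frac1r\int_P|g-\bar g|\,\de x=o(r^N).
\]
The truncation raises the bulk integral by at most $C_0(1+|A|^p)|Z_n|$, so
\[
\limsup_{n\to\infty}E^0_{\eps_n}(\bar g+\tilde v_n;P')\leq\mu(P)+o(r^N).
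\]
Moreover $\tilde v_n\in\Cb(A,B_n;P')$, where
\[
|P'|(B_n-A)=\int_P(\nabla u_n-A)\,\de x-\int_{Z_n}\nabla v_n\,\de x.
\]
By \eqref{conv}, H\"older's inequality, and the choice of $x_0$, we have $\limsup_n|B_n-B|=o(1)$. Now \eqref{scale}, \eqref{lip}, and \eqref{lim} yield $|P'|H_{\hom}(A,B)\leq\mu(P)+o(r^N)$, which proves \eqref{LBb}.\qed

\subsubsection*{The bulk energy density: upper bound}
We claim that $P$ is $\delta$-admissible, with $\bar G=B$, for all small $r$ such that $\Lambda(\partial P)=0$. Condition \eqref{ad1} holds by the choice of $x_0$. By \eqref{scale} and \eqref{limR}, there are $R<\infty$ and $v_n\in\Cb(A,B;P)$ with $\|v_n\|_\infty\leq R\eps_n$ and
\[
\limsup_{n\to\infty}E^0_{\eps_n}(\bar g+v_n;P)\leq r^N(H_{\hom}(A,B)+\delta).
\]
The functions $u_n^P\coloneqq\bar g+v_n$ satisfy \eqref{ad2}. On their jumps $\psi\leq(1+\vartheta(2R\eps_n)/c_0)\psi_0$. Since $\cI(P)=r^NH_{\hom}(A,B)+o(r^N)$, we obtain \eqref{ad3}.\qed

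\subsection{The surface and Cantor energy densities}
Let $x_0$ be a point at which Lemma~\ref{flat} and Theorem~\ref{facts}(ii)--(iv) hold. We apply (ii) to $\cI$, to the function $1+|G|$, and, for the lower bound, to $\mu$ and $f$. These conditions hold $|D^sg|$-a.e. Fix $\delta$, and use the notation of Lemma~\ref{flat}.

At a jump point $t_r\to t_0\coloneqq|[g](x_0)|$, and $([g](x_0),\nu_g(x_0))=\pm(t_0a,\nu)$. At a Cantor point $t_r\to0$. By continuity in the first case and by \eqref{slope} in the second,
\[
\lim_{r\to0}\frac{h_{\hom}(t_ra,\nu)}{t_r}=\frac{\de\cI}{\de|Dg|}(x_0)=\lim_{r\to0}\frac{\cI(P_r)}{|Dg|(P_r)}.
\]
Together with \eqref{step} and the Lipschitz continuity of $h_{\hom}(\cdot,\nu)$, this gives
\begin{equation}\label{model}
|r^{N-1}h_{\hom}(\lambda,\nu)-\cI(P_r)|\leq C\delta|Dg|(P_r)\qquad\text{for all small }r\in\mathcal R.
\end{equation}

\subsubsection*{The surface and Cantor energy densities: lower bound}
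We claim that
\begin{equation}\label{LBs}
\frac{\de\mu}{\de|Dg|}(x_0)\geq\frac{\de\cI}{\de|Dg|}(x_0).
\end{equation}
Let $r\in\mathcal R$ satisfy \eqref{good}, and let $r'>r$. Lemma~\ref{alb} provides $w_n\in SBV_0(P_r)$ with $\nabla w_n=\nabla u_n$ in $P_r$. Let $v_n\coloneqq u_n-w_n$ in $P_r$, and $v_n\coloneqq\bar g$ elsewhere. Then $v_n-g_0\in\Cs(\lambda,\nu;Q_O(x_0,r'))$ and, by \eqref{pert},
\[
\begin{split}
\cS_{\eps_n}(v_n;Q_O(x_0,r'))\leq E_{\eps_n}(u_n;P_r)&+C\int_{P_r}|\nabla u_n|\,\de x+C_0\int_{\partial P_r}|u_n-\bar g|\\
&+C_0|\lambda|\big((r')^{N-1}-r^{N-1}\big).
\end{split}
\]
Let $n\to\infty$, using \eqref{scale} and \eqref{lim}, and then let $r'\downarrow r$. In view of \eqref{step},
\[
r^{N-1}h_{\hom}(\lambda,\nu)\leq\mu(P_r)+C\int_{P_r}f\,\de x+C\delta|Dg|(P_r).
\]
We insert \eqref{model} and divide by $|Dg|(P_r)$. Letting $r\to0$ and then $\delta\to0$ gives \eqref{LBs}.\qed

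\subsubsection*{The surface and Cantor energy densities: upper bound}
We claim that $P=P_r$ is $\delta$-admissible, with $\bar G=0$, for all small $r\in\mathcal R$ such that $\Lambda(\partial P)=0$. Condition \eqref{ad1} follows from \eqref{step} and the choice of $x_0$. Fix $r$, and take $R$ from \eqref{limR} with $\eta=\delta t_r$. For an integer $k>1/\delta$, tile the midplane of $P$ with $k^{N-1}$ disjoint cubes $Q_O(x_i,r/k)\subset P$ centred on it. On each cube take a competitor $u^i_n$, bounded by $R$, that is optimal up to $1/n$ for the constrained surface problem in \eqref{scale} with $\eps=\eps_n$. Let
\[
u^P_n\coloneqq\bar g+\sum_i\big(u^i_n-s_{\lambda,\nu}(\cdot-x_i)\big).
\]
Then $\nabla u_n^P=0$ and $\|u_n^P-\bar g\|_{L^1(P)}\leq2Rr^N/k$, so \eqref{ad2} holds if $k$ is large. Since $R$ does not depend on the centres,
\[
\limsup_{n\to\infty}E_{\eps_n}(u_n^P;P)\leq C_0|P|+r^{N-1}(h_{\hom}(\lambda,\nu)+\delta t_r).
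\]
As $|P_r|=o(|Dg|(P_r))$, condition \eqref{ad3} follows from \eqref{model}.\qed

\subsection{Conclusion of the proof}
Since $\cL$ and $|D^sg|$ are mutually singular, \eqref{LBb} and \eqref{LBs} give $\mu\geq\cI$. Hence $\liminf_nE_{\eps_n}(u_n;\Omega)\geq\cI(\Omega)$.

It remains to construct a recovery sequence. Constants may now depend on $\Omega$, $g$, and $G$, but not on $\delta$. We have shown that $\Lambda$-almost every point is the centre of arbitrarily small $\delta$-admissible boxes whose longest side is at most $1/\delta$ times the shortest. By Morse's covering theorem \cite{Mo} (see also \cite[Chapter~1]{FL}), a fine cover by centred closed convex sets of bounded eccentricity contains a countable disjoint subfamily covering $\Lambda$-almost everything. So there are $\delta$-admissible boxes $P^1,\dots,P^m$ with disjoint closures such that $U\coloneqq\Omega\setminus\bigcup_i\overline{P^i}$ satisfies
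\[
\Lambda(U)+\int_U|G|\,\de x\leq\delta.
\]
Take $g^*$ from Theorem~\ref{facts}(v), and then $w$ from Lemma~\ref{alb} with $F=\nabla g^*$, both with $\eta=\delta$. Define $u^\delta_n\coloneqq g^*-w$ in $U$ and $u^\delta_n\coloneqq u_n^{P^i}$ in $P^i$. This function is in $SBV(\Omega;\R^d)$. In $U$ its gradient vanishes and its energy is at most $C\delta$. Its jump across $\partial P^i$ has size $|g-\bar g_i|$. By \eqref{ad1} and \eqref{ad3},
\begin{equation}\label{UB}
\limsup_{n\to\infty}E_{\eps_n}(u^\delta_n;\Omega)\leq\cI(\Omega)+C\delta.
\end{equation}

Since $\bar g_i$ is affine or a step function,
\[
|D\bar g_i|(P^i)=|D\bar g_i(P^i)|\leq|Dg|(P^i)+\int_{\partial P^i}|g-\bar g_i|.
\]
The Poincar\'e inequality then gives
\[
\|g-\bar g_i\|_{L^1(P^i)}\leq C\diam(P^i)\Big(|D(g-\bar g_i)|(P^i)+\int_{\partial P^i}|g-\bar g_i|\Big)\leq C\delta\Lambda(P^i),
\]
and \eqref{ad2} implies $\limsup_n\|u^\delta_n-g\|_{L^1(\Omega)}\leq C\delta$.

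Finally, let $\varphi$ be a $1$-Lipschitz matrix field with $|\varphi|\leq1$. Replacing $\varphi$ on each $P^i$ by its value at the centre and using \eqref{ad2}, we find
\[
\begin{split}
\Big|\int_\Omega\varphi:(\nabla u^\delta_n-G)\,\de x\Big|\leq\int_U|G|\,\de x&+\sum_i\int_{P^i}|G-\bar G_i|\,\de x\\
&+\delta\int_\Omega(|\nabla u^\delta_n|+|G|)\,\de x.
\end{split}
\]
By \eqref{ad1}, \eqref{UB}, and coercivity, the right-hand side is at most $C\delta$ for large $n$, and it does not depend on $\varphi$. If $\delta_n\to0$ slowly enough, the functions $u_n^{\delta_n}$ therefore converge to $g$ in $L^1$, their gradients converge to $G$ in distributions, and the upper limit of their energies is at most $\cI(\Omega)$. The gradients are bounded in $L^p$, so \eqref{conv} holds. This proves Theorem~\ref{main}.\qed

\begin{remark}\label{rem_per}
For periodic densities let $H^\#_k$ be \eqref{HT} with $T=k\in\N$ and with periodic boundary conditions. Then $H_{\hom}=\inf_kH^\#_k$, which is the formula of \cite{AMMZ} when $\psi=\psi_0$. Indeed, $H^\#_k\leq H_k$. Conversely, if $v$ is a periodic competitor, then $Ax+\eps_nv(x/\eps_n)$ converges to $(Ax,B)$ in the sense of \eqref{conv}, and Theorem~\ref{main} for $(W,\psi_0)$ gives $H_{\hom}\leq H^\#_k$.
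\end{remark}

\section{Proof of Theorem~\ref{cell}}\label{sec_cell}

In this section $\psi$ is periodic, positively $1$-homogeneous, and subadditive. Thus $\psi=\psi_0\geq c_0|\lambda|$, and $\cS(\cdot\,;U)$ is positively homogeneous and subadditive. We first compute the dual of \eqref{Psi}. We then prove \eqref{rate}, which implies $h_{\hom}(\lambda,\nu)=\Psi(\lambda\otimes\nu)$, and finally construct the example.

\subsection{The dual cell problem}
Let $\cK$ be the set of periodic fields $\sigma\in L^\infty(\R^N;\R^{d\times N})$ such that
\begin{equation}\label{K}
-\int_Y\sigma:\nabla w\,\de x\leq\cS(w;Y)\qquad\text{for all }w\in SBV_\per,
\end{equation}
and write $\bar\sigma\coloneqq\int_Y\sigma\,\de x$. Taking $w=\sum_{z\in\Z^N}v(\cdot+z)$ and using subadditivity, we see that every $\sigma\in\cK$ satisfies
\begin{equation}\label{Kc}
-\int_{\R^N}\sigma:\nabla v\,\de x\leq\cS(v;\R^N)\qquad\text{for all $v\in SBV(\R^N;\R^d)$ of compact support.}
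\end{equation}

\begin{proposition}\label{prop_dual}
We have $\Psi(M)=\max_{\sigma\in\cK}\bar\sigma:M\leq C|M|$; in particular, $\Psi$ is convex. If $\psi$ is continuous, $\cK$ is the set of fields in \eqref{dual}.
\end{proposition}

\begin{proof}
For $F\in L^1(Y;\R^{d\times N})$ let
\[
\Phi(F)\coloneqq\inf\{\cS(w;Y):w\in SBV_\per,\ \nabla w=-F\text{ in }Y\}.
\]
This functional is nonnegative and sublinear, and $\Phi(F)\leq C\|F\|_{L^1(Y)}$ by Lemma~\ref{alb}. By the Hahn--Banach theorem, some linear functional lies below $\Phi$ and agrees with it at the constant field $M$. It is bounded, hence represented by a field $\sigma\in L^\infty(Y)$. Lying below $\Phi$ is exactly condition \eqref{K}, and $\Phi(M)=\Psi(M)$. This proves the first assertion.

Let $\psi$ be continuous and $\sigma\in\cK$. Smooth test functions in \eqref{Kc} give $\dive\sigma=0$. For $0\leq\phi\in C^\infty_c(\R^N)$ let $v_j(x)\coloneqq-j^{-1}\langle jx\cdot\nu\rangle\phi(x)\lambda$, where $\langle\cdot\rangle$ is the fractional part. Then $\nabla v_j\to-\phi\,\lambda\otimes\nu$ uniformly, and $v_j$ jumps by $\phi\lambda/j$ on the hyperplanes $\{jx\cdot\nu\in\Z\}$. So $\cS(v_j;\R^N)$ is a Riemann sum, and \eqref{Kc} gives in the limit
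\[
\int\phi\,\lambda\cdot\sigma\nu\,\de x\leq\int\phi\,\psi(x,\lambda,\nu)\,\de x.
\]
The pointwise constraint follows, first for a countable dense set of pairs $(\lambda,\nu)$ and then for all of them.

Conversely, let $\sigma$ be as in \eqref{dual}, and let $\sigma_\eta$ be its mollifications. By uniform continuity, $\lambda\cdot\sigma_\eta(x)\nu\leq\psi(x,\lambda,\nu)+o(1)|\lambda|$ as $\eta\to0$. Since $\dive\sigma_\eta=0$, every $w\in SBV_\per$ satisfies
\[
-\int_Y\sigma_\eta:\nabla w\,\de x=\int_{Y\cap S_w}[w]\cdot\sigma_\eta\nu_w\,\de\cH\leq\cS(w;Y)+o(1),
\]
and \eqref{K} follows.
\end{proof}

\subsection{The rate of convergence}
Let $M\coloneqq\lambda\otimes\nu\neq0$, $s\coloneqq s_{\lambda,\nu}$, and $U_T\coloneqq Q_O(0,T)$, where $Oe_N=\nu$. Both $h_T(\lambda,\nu)$ and $\Psi(M)$ lie in $[0,C|\lambda|]$, so we may assume that $T$ exceeds any given dimensional constant.

\subsubsection*{The rate of convergence: lower bound}
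Choose $\sigma\in\cK$ with $\bar\sigma:M=\Psi(M)$. Choose also $\phi\in C_c^\infty(U_{T+4\sqrt N};[0,1])$ equal to $1$ on $U_{T+2\sqrt N}$. Let $u\in\Cs(\lambda,\nu;U_T)$. For $y\in Y$ define $v_y\coloneqq u$ in $U_T$ and $v_y\coloneqq(\phi s)(\cdot-y)$ elsewhere. Then $\nabla v_y=(s\otimes\nabla\phi)(\cdot-y)$ a.e.~in $\R^N$. The jumps of $v_y$ outside $U_T$ have size at most $|\lambda|$. They lie on the band $\partial U_T\cap\{|x\cdot\nu|\leq\sqrt N\}$, or on the part of $y+\nu^\perp$ in $(y+U_{T+4\sqrt N})\setminus U_T$. Hence \eqref{Kc} gives
\[
-\int_{\R^N}\sigma(x+y):(s\otimes\nabla\phi)(x)\,\de x\leq\cS(u;U_T)+C|\lambda|T^{N-2}.
\]
After integration over $y\in Y$, the left-hand side becomes
\[
-\bar\sigma:\int_{\R^N}s\otimes\nabla\phi\,\de x=\Psi(M)\int_{\nu^\perp}\phi\,\de\cH\geq\Psi(M)T^{N-1}.
\]
This proves the first inequality in \eqref{rate}.\qed

\subsubsection*{The rate of convergence: upper bound}
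Take a competitor $w$ in \eqref{Psi} with mean zero and $\cS(w;Y)\leq\Psi(M)+|\lambda|/T$. By coercivity and the Poincar\'e inequality, $\|w\|_{L^1(Y)}+|Dw|(Y)\leq C|\lambda|$. For $1\leq L\leq T/4$ let
\[
P\coloneqq O\big((-\tfrac{T-1}2,\tfrac{T-1}2)^{N-1}\times(0,L)\big)\Subset U_T.
\]
At most $LT^{N-1}+CT^{N-1}$ periodicity cells meet $P$. Moreover, $\partial P$ is covered by faces of at most $CT^{N-1}$ unit cubes contained in $P$, on each of which the trace inequality applies. Therefore
\begin{equation}\label{slab}
\cS(w;P)\leq\Psi(M)LT^{N-1}+C|\lambda|T^{N-1},\qquad\int_{\partial P}|w|\leq C|\lambda|T^{N-1}.
\end{equation}
Let $u(x)\coloneqq(Mx+w(x))/L$ in $P$, and $u\coloneqq s$ elsewhere. Then $u\in\Cs(\lambda,\nu;U_T)$. Its jump has size $|w|/L$ on the top and the bottom of $P$, and at most $|\lambda|+|w|/L$ on the lateral faces. These faces and the remaining part of the midplane of $U_T$ have area at most $CLT^{N-2}$. By \eqref{slab},
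\[
h_T(\lambda,\nu)\leq\Psi(M)+C|\lambda|\Big(\frac1L+\frac LT\Big),
\]
and the choice $L=\sqrt T$ proves \eqref{rate}.

For $d=1$ we slice the corrector, in the spirit of \cite{CT}. By homogeneity and symmetry we may take $\lambda=1$. Let $L\coloneqq\lfloor T/4\rfloor$, and let $f\coloneqq x\cdot\nu+w$ in $P$ and $f\coloneqq\lfloor x\cdot\nu\rfloor$ elsewhere. By \eqref{slab}, $\cS(f;\overline P)\leq\Psi(M)LT^{N-1}+CT^{N-1}$. For $j=1,\dots,L$ set
\[
f_j\coloneqq\min\{\max\{f-j+1,0\},1\}.
\]
Then $\nabla f_j=0$, and $f_j=s(\cdot-j\nu)$ outside $\overline P\subset Q_O(j\nu,T)$. The jumps $[f_j]$ have the sign of $[f]$, and $\sum_j|[f_j]|\leq|[f]|$. Hence $\sum_j\cS(f_j;\overline P)\leq\cS(f;\overline P)$, and for some $j$
\[
h_T(1,O;j\nu)\leq\Psi(M)+C/T.
\]
By periodicity the centre $j\nu$ can be replaced by a point of $Y$. Then \eqref{move}, with $\delta=4N^{3/2}/T$, gives $h_{T+4N^{3/2}}(1,\nu)\leq\Psi(M)+C/T$. Parts (i) and (ii) are proved.\qed

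\subsection{Optimality of the rate}
Let $N,d\geq2$. Define the $1$-periodic functions
\[
\alpha(t)\coloneqq\cos2\pi t,\qquad\gamma(t)\coloneqq\Big(\frac{2+\sin4\pi t}3\Big)^{1/2}\in(0,1],\qquad\beta\coloneqq\alpha\gamma^2,
\]
and the $d\times d$ matrix $K(t)\coloneqq\alpha(t)\,e_1\otimes e_2+\beta(t)\,e_2\otimes e_1$. Both $\alpha$ and $\beta$ have mean zero, and
\begin{equation}\label{kappa}
\kappa\coloneqq\int_0^1\beta(t)\int_0^t\alpha(t')\,\de t'\,\de t=-\int_0^1\alpha(t)\int_0^t\beta(t')\,\de t'\,\de t=\frac1{24\pi}.
\end{equation}
With $|\lambda|_\infty\coloneqq\max_j|\lambda_j|$, we set
\begin{equation}\label{example}
\psi(x,\lambda,\nu)\coloneqq|\lambda|_\infty|\nu_N|+\big|\nu_1\lambda-\nu_NK(x_1)\lambda\big|+|\lambda|\sum_{1<j<N}|\nu_j|.
\end{equation}
This function is continuous, periodic, and symmetric. It is a seminorm in $\lambda$, and in fact a norm: the first term is one if $\nu_N\neq0$, and $\psi=|\lambda|\sum_{j<N}|\nu_j|$ if $\nu_N=0$. By compactness it is comparable to $|\lambda|$. So it satisfies the hypotheses of Theorem~\ref{cell}, and also those of \cite{AMMZ}.

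\emph{Step 1: $\Psi(e_1\otimes e_N)\leq1$.} The map $u_0(x)\coloneqq x_Ne_1+\big(\int_0^{x_1}\beta\,\de t\big)e_2$ differs from $x_Ne_1$ by a periodic function. With all coefficients evaluated at $x_1$,
\[
\nabla u_0=\tfrac12(b_+\otimes n_++b_-\otimes n_-),\qquad b_\pm\coloneqq e_1\pm\gamma e_2\in\R^d,\quad n_\pm\coloneqq e_N\pm\alpha\gamma e_1\in\R^N.
\]
Formula \eqref{example} extends $\psi$ homogeneously to all $\nu\in\R^N$. Since $Kb_\pm=\pm\alpha\gamma b_\pm$ and $|b_\pm|_\infty=1$, we have $\psi(x,b_\pm,n_\pm)=1$. Every field $\sigma$ in \eqref{dual} therefore satisfies
\[
\bar\sigma:(e_1\otimes e_N)=\int_Y\sigma:\nabla u_0\,\de x\leq1.
\]

\emph{Step 2: the energy controls a first-order system.} Let $s\coloneqq s_{e_1,e_N}$ and $u\in\Cs(e_1,e_N;TQ)$. Consider the $\R^d$-valued measure
\[
\cA u\coloneqq D_1u-K(x_1)D_Nu.
\]
Since $Du$ consists of its jump part only, the first two terms of \eqref{example} and the boundary condition give
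\begin{equation}\label{excess}
\cS(u;TQ)\geq D_Nu_1(TQ)+|\cA u|(TQ)=T^{N-1}+|\cA u|(TQ).
\end{equation}

\emph{Step 3: a solution of the adjoint system.} Let $k\coloneqq T^{-1/2}$, and let $z\colon\R\to\mathbb C^d$ solve $z'=ikK^{\top}z$ with $z(0)=e_1$. Only the first two components are nonzero, and they satisfy $z_1'=ik\beta z_2$ and $z_2'=ik\alpha z_1$. In the Picard series for the propagator of this system over one period, the term of order $k$ vanishes because $\alpha$ and $\beta$ have mean zero. By \eqref{kappa}, the propagator is
\[
I+k^2\diag(-\kappa,\kappa)+O(k^3)=\exp\big(k^2\diag(-\kappa,\kappa)+O(k^3)\big).
\]
Over a fraction of a period it is $I+O(k)$. Taking integer powers, we obtain
\begin{equation}\label{z}
z(t)=e^{-\kappa t/T}e_1+O(T^{-1/2})\qquad\text{uniformly for }|t|\leq T/2.
\end{equation}
The smooth field $\zeta(x)\coloneqq e^{ikx_N}z(x_1)$ solves $\partial_1\zeta=K^\top(x_1)\partial_N\zeta$.

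\emph{Step 4: conclusion.} Since $u-s\in SBV_0(TQ)$, integration by parts gives $\int_{TQ}\zeta\cdot\de\cA(u-s)=0$, the product being bilinear. The measure $\cA s$ is $-K(x_1)e_1\,\cH$ on $\{x_N=0\}$. Hence
\[
\int_{TQ}\zeta\cdot\de\cA u=-T^{N-2}\int_{-T/2}^{T/2}(K^\top z)\cdot e_1\,\de t=\frac{T^{N-2}}{ik}\big(z_1(-T/2)-z_1(T/2)\big).
\]
By \eqref{z}, the last bracket tends to $2\sinh(\kappa/2)>0$, and $|\zeta|\leq C$ on $TQ$. Thus $|\cA u|(TQ)\geq cT^{N-3/2}$ for large $T$, with $c>0$ independent of $u$ and $T$. By \eqref{excess} and Step~1,
\[
h_T(e_1,e_N)\geq1+cT^{-1/2}\geq h_{\hom}(e_1,e_N)+cT^{-1/2}.
\]
This completes the proof of Theorem~\ref{cell}.\qed

\begin{remark}\label{rem_never}
For the density \eqref{example} we have $h_k(e_1,e_N)>h_{\hom}(e_1,e_N)$ for every $k\in\N$. Indeed, repeating a competitor along the midplane gives $h_k\geq h_{jk}$ for odd $j$, and $h_{jk}>h_{\hom}$ for large $j$.
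\end{remark}

\begin{remark}\label{rem_inf}
For a rotated cube such a repetition uses translations that need not be periods, and $\inf_{k\in\N}h_k$ can be smaller than $h_{\hom}$. Let $N=2$ and $\nu=(1,-1)/\sqrt2$. The segment $Q_\nu\cap\nu^\perp$ is compactly contained in $V\coloneqq(-\frac25,\frac25)^2$. Take $\psi=b(x)|\lambda|$, where $b$ is continuous and periodic, has values in $[\frac1{10},1]$, and equals $\frac1{10}$ on the segment and $1$ on $\overline Q\setminus V$. For $|\lambda|=1$ we have $h_1(\lambda,\nu)\leq\frac1{10}$. On the other hand, the field equal to $\lambda\otimes e_1$ where $\operatorname{dist}(x_2,\Z)>\frac25$, and to zero elsewhere, is admissible in \eqref{dual}. So $h_{\hom}(\lambda,\nu)\geq\frac1{5\sqrt2}>\frac1{10}$.
\end{remark}

\appendix
\section{Some probabilistic results}\label{app}

We use the subadditive ergodic theorem of Akcoglu and Krengel in the following form.

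\begin{theorem}[{\cite{AK}; see also \cite{LM}}]\label{AK}
Let $(\tau'_z)_{z\in\Z^m}$ be a measure-preserving group. Let $\cN(J)$ be random variables indexed by the boxes of $\R^m$ with integer vertices and edges parallel to the axes. Suppose that $0\leq\cN(J)\leq C|J|$, that $\cN(J+z)=\cN(J)\circ\tau'_z$, and that $\cN(J)\leq\sum_i\cN(J_i)$ whenever finitely many boxes $J_i$ partition $J$ up to a null set. Then, with $J_k\coloneqq(-k,k)^m$, the ratios $\cN(J_k)/|J_k|$ converge almost surely, and the limit has expectation $\inf_k\mathbb E\,\cN(J_k)/|J_k|$.
\end{theorem}

As in \cite{CDSZ19}, measurability is obtained from the projection theorem.

\begin{lemma}\label{meas}
The infima defining $H^R_T$, $h^R_T$, and the processes in Proposition~\ref{limits} are measurable functions of $\omega$.
\end{lemma}

\begin{proof}
Let $U$ be the box on which the problem is posed, and let $V\Supset U$ be a ball. The space $BV(V;\R^d)$ is a Borel subset of the Polish space $L^1(V;\R^d)$. On it, $u\mapsto|Du|(V')$ is lower semicontinuous for open $V'$, and $u\mapsto\int\phi\,\de Du$ is continuous for $\phi\in C^1_c(V)$. By the monotone class theorem, integrating a bounded jointly measurable function in $x$ against $Du$ or $|Du|$ gives a jointly measurable function of $u$ and the other variables.

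For $m\in\{N-1,N\}$ let $\mathsf v_m$ be the volume of the unit ball of $\R^m$, and set
\[
\xi_m(x,u)\coloneqq\lim_{j\to\infty}j^mDu(B_{1/j}(x))/\mathsf v_m,
\]
with the value $0$ where there is no finite limit. These maps are Borel. By \cite[Chapter~3]{AFP}, $\xi_N=\nabla u$ holds $\cL$-a.e., while $|Du|$-a.e.~we have $\xi_{N-1}=[u]\otimes\nu_u$ on $S_u$ and $\xi_{N-1}=0$ off $S_u$. By symmetry, $\psi(\omega,x,\lambda,\nu)=\tilde\psi(\omega,x,\lambda\otimes\nu)$ for a measurable $\tilde\psi$, which we take to vanish on matrices of higher rank. So
\[
\cS(u;U)=\int_{U\cap\{\xi_{N-1}\neq0\}}\frac{\tilde\psi(\omega,x,\xi_{N-1})}{|\xi_{N-1}|}\,\de|Du|
\]
is jointly measurable in $(\omega,u)$, and so are $\cS^0$ and the bulk integral. Membership in $SBV$ is the Borel condition $|Du|(V)=\int_V|\xi_N|\,\de x+|Du|(\{\xi_{N-1}\neq0\})$, and the other constraints on the competitors are Borel as well. The event that an infimum is less than $t$ is thus the projection on $\Xi$ of a product-measurable set. It belongs to $\mathcal F$ by the measurable projection theorem, since $\mathcal F$ is complete.
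\end{proof}

The last lemma passes from cubes centred at the origin to arbitrary centres. It combines Egorov's theorem with the ergodic theorem, a device known from the homogenization of Hamilton--Jacobi equations (see, e.g., \cite{KRV}).

\begin{lemma}\label{centres}
Let $X(\omega,x,T)$ be bounded and measurable in $\omega$, with $X(\tau_z\omega,x,T)=X(\omega,x+z,T)$ for $z\in\Z^N$. Suppose that, for some constant $C$,
\begin{equation}\label{star}
X(\omega,x',(1+\delta)T)\leq X(\omega,x,T)+C\delta\quad\text{if $0<\delta<1$ and $|x-x'|\leq\frac{\delta T}{4N}$},
\end{equation}
and that, for some $q>0$, $X(\omega,0,qk)$ converges almost surely as $k\to\infty$. Then the limit is a constant $X_\infty$ and, almost surely, $X(\omega,Tx,T)\to X_\infty$ for all $x\in\R^N$.
\end{lemma}

\begin{proof}
By \eqref{star}, for $k\geq2$ and $qk\leq T\leq q(k+1)$,
\[
X(\omega,0,q(k+1))-C/k\leq X(\omega,0,T)\leq X(\omega,0,qk)+C/k.
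\]
So $X(\omega,0,T)$ converges almost surely as $T\to\infty$ through the reals. If $z_T\in\Z^N$ and $|z_T-Tx|=o(T)$, then for fixed $\delta$ and large $T$,
\begin{equation}\label{sandwich}
X(\tau_{z_T}\omega,0,(1+\delta)T)-C\delta\leq X(\omega,Tx,T)\leq X\Big(\tau_{z_T}\omega,0,\frac T{1+\delta}\Big)+C\delta.
\end{equation}
With $x=0$ and $z_T$ constant, this shows that the limit is invariant under the group. By ergodicity it is a constant $X_\infty$.

By Egorov's theorem, $X(\cdot,0,T)\to X_\infty$ uniformly on an event $\mathcal E$ with $\mathbb P(\mathcal E)>0$. By the ergodic theorem, almost surely, every coordinate box $D$ with rational vertices satisfies
\[
T^{-N}\#\{z\in\Z^N\cap TD:\tau_z\omega\in\mathcal E\}\to|D|\,\mathbb P(\mathcal E)>0.
\]
For such $\omega$ and any $x$ we can choose $z_T$ with $\tau_{z_T}\omega\in\mathcal E$ and $|z_T-Tx|=o(T)$. We conclude by letting $T\to\infty$ and then $\delta\to0$ in \eqref{sandwich}.
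\end{proof}

\end{document}
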